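# How Much Chaos a Neural Field with Short-Term Synaptic Depression Can Hold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations show that continuous attractor neural networks (CANNs) with short-term synaptic depression (STD) can be chaotic. We ask how strong this chaos can become in the ring model with global inhibition $k$, length $L$, coupling range $a$ and synaptic time $\tau_s$. For every static input, depression strength and recovery time, the topological entropy is at most $\sqrt2/(k\tau_s)$. For nonnegative inputs it is also at most $14\lceil L/a\rceil/\tau_s$. Conversely, fix a sufficiently long recovery time and a suitable depression strength. Arrays of nearly Gaussian stimuli then produce entropy proportional to $\min(1/k,L/a)$, once this number is large. In this regime the largest possible entropy and the largest possible dimension of the global attractor both have exactly this order. The chaotic sets that we construct are not shown to be attracting.

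## I. INTRODUCTION

A neural circuit that is to serve as a repertoire of temporal patterns needs many distinguishable trajectories. Their number grows exponentially with time, at a rate called the topological entropy. It is natural to ask which features of the circuit limit this rate.

CANNs represent continuous stimuli by localized bumps of activity, shaped by local excitation and global inhibition [1]. STD weakens the synapses of recently active neurons [2], and it can set the bumps in motion [3]. Wang, Lam, Fung, Wong and Wu [4] found numerically that it also produces chaos. They observed chaotic population spikes at $k=3.7\times10^{-4}$ without input, and chaotic responses to one Gaussian stimulus at $k=0.3$. They proposed this richness as a computational resource, but did not ask how far it extends.

Chaos has also been reported in a single population with plastic synapses [5] and in a ring with adaptation [6]. In random networks, computed Lyapunov spectra show entropy and dimension growing in proportion to the number of neurons [7]. Dimension bounds were recently obtained for a different class of layered neural fields [8]. We know of no earlier bound, from above or below, on how the entropy of the model in Ref. [4] scales.

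Here we give both. The upper bound on the entropy is explicit and contains neither of the STD parameters. It rests on an identity showing that, in a suitable distance, a depressing synapse never amplifies a perturbation. We combine this identity with the volume method of Constantin, Foias and Temam [9], using a time-dependent metric as in Ref. [10]. Our choice of metric adapts an idea from control theory, where the noise gain of a stabilizing loop bounds the sum of the unstable eigenvalues [11].

The lower bound holds for slow recovery and a suitable depression strength. It follows the idea of assembling extensive chaos from weakly interacting units [12,13]. Each of our units is a pair of bumps held near a saddle-node bifurcation by static stimuli.

Section II introduces the model and proves the upper bound. Section III gives the construction, and Sec. IV discusses its scope. Two appendices contain the remaining estimates.

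## II. LIMITS SET BY GLOBAL INHIBITION AND NETWORK SIZE

We measure time in units of $\tau_s$ and length in units of $a$. With $\tau_d$ the recovery time, put
$$\epsilon=\tau_s/\tau_d,\qquad \ell=L/a,\qquad \kappa=k/(8\sqrt{2\pi}).$$
On a ring of length $\ell$, the model of Ref. [4] for the neuronal input $U$ and the available neurotransmitter $p$ reads
$$\partial_tU=-U+Jw+I,\qquad \partial_tp=\epsilon(1-p-\beta w),\tag{1}$$
$$w=pr,\qquad r=U_+^2/B,\qquad B=1+\kappa\|U_+\|^2 .\tag{2}$$
Here $U_+=\max(U,0)$, and $\|\cdot\|$ is the $L^2$ norm. The symbol $J$ denotes both the kernel $e^{-x^2/2}/\sqrt{2\pi}$ on $|x|\le\ell/2$ and convolution with it. The kernel satisfies $\|J\|_2^2\le1/(2\sqrt\pi)$. All parameters are positive, and the input $I(x)$ is continuous and static.

Let $\mathcal A$ be the global attractor, that is, the set of continuous states lying on solutions that are bounded for all $t\in\mathbb R$. It is compact and attracts every solution with $0\le p\le1$ (Appendix A). On $\mathcal A$ we have $0<p_{\min}\le p\le1$ and
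$$W:=\int w\,dx\le\frac{1-1/B}{\kappa},\qquad V:=U-I=\int_{-\infty}^te^{-(t-s)}Jw\,ds.\tag{3}$$

We write $h$ for the topological entropy of the flow on $\mathcal A$, and $\dim\mathcal A$ for its upper box dimension in $L^2\times L^2$. Let $\omega_n(T)$ be the supremum over $\mathcal A$ of the factor by which the linearized flow expands $n$-dimensional volumes in time $T$. Then
$$\Lambda=\sup_{n\ge0}\ \limsup_{T\to\infty}\ T^{-1}\log\omega_n(T)$$
bounds the sum of the positive Lyapunov exponents of every trajectory in $\mathcal A$.

**Theorem 1.** *Let $H=\sqrt2/k$. If $I\ge0$, one may instead take $H=\min\{\sqrt2/k,\,14\lceil\ell\rceil\}$. For all $k,\ell,\beta,\epsilon>0$,*
$$h\le H,\qquad \Lambda\le H,\qquad \dim\mathcal A\le2H\max(2,1/\epsilon).$$

### A. A distance adapted to depression

Fix a trajectory in $\mathcal A$, and let $(v,\eta)$ be an infinitesimal perturbation of $(U,p)$. Define
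$$Gv=2\sqrt{p/B}\,\Big(v-\frac{\kappa}{B}\langle U_+,v\rangle U_+\Big),\qquad \zeta=Gv+\sqrt{r/p}\;\eta .\tag{4}$$
The map in parentheses has eigenvalues $1$ and $1/B$, so $\|G\|^2\le4/B$. The perturbation of $w$ is $\sqrt w\,\zeta$, and hence
$$\partial_tv=-v+J(\sqrt w\,\zeta),\qquad \partial_t\eta=-\epsilon\eta-\epsilon\beta\sqrt w\,\zeta .\tag{5}$$
Equations (1) and (5), together with $\sqrt w\,\eta/p=\zeta-Gv$, give the pointwise identity
$$\partial_t\frac{\eta^2}{p}=-\epsilon\Big(1+\frac1p\Big)\frac{\eta^2}{p}+\epsilon\beta\big[(Gv)^2-\zeta^2\big].\tag{6}$$
The quantity $Gv$ is what $\zeta$ would be if $p$ did not respond to the perturbation. Thus, starting from $\eta=0$, the response of $p$ can only reduce $\int\zeta^2dt$. This is why the STD parameters drop out of the entropy bound.

Fix $0<\nu\le\min(\epsilon,1/2)$ and put $\lambda=2(1-\nu)$. Regarding $w$ as a multiplication operator, define
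$$\Sigma=e^{-\lambda t}\,\mathrm{Id}+\Sigma_1,\qquad \Sigma_1=\int_0^te^{-\lambda(t-s)}Jw(s)J\,ds,$$
$$E=\langle v,\Sigma^{-1}v\rangle+\frac1{\epsilon\beta}\int\frac{\eta^2}{p}\,dx .$$

**Lemma 1.** *Every solution of Eq. (5) satisfies $\dot E\le-2\nu E+\|Gv\|^2$.*

*Proof.* Let $y=\sqrt w\,J\Sigma^{-1}v$. Since $\dot\Sigma=-\lambda\Sigma+JwJ$,
$$\frac d{dt}\langle v,\Sigma^{-1}v\rangle=-2\nu\langle v,\Sigma^{-1}v\rangle+2\langle y,\zeta\rangle-\|y\|^2\le-2\nu\langle v,\Sigma^{-1}v\rangle+\|\zeta\|^2 .$$
Integrate Eq. (6) over the ring, divide by $\epsilon\beta$, and add. The terms $\|\zeta\|^2$ cancel, and $\epsilon(1+1/p)\ge2\nu$. ∎

### B. Growth of volumes

Consider an $n$-dimensional space of solutions of Eq. (5). At a given time, choose a basis $(v_i,\eta_i)$ that is orthonormal for $E$. Differentiating the Gram determinant and applying Lemma 1 shows that the logarithm of the $E$-volume grows at a rate of at most
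$$-n\nu+\tfrac12\sum_i\|Gv_i\|^2 .$$

Bessel's inequality gives $\sum_i\langle v_i,f\rangle^2\le\langle f,\Sigma f\rangle$ for every $f$. Apply this with $f=G^*e$, and sum over an orthonormal basis $\{e\}$ of the span of the $Gv_i$. We obtain
$$\sum_i\|Gv_i\|^2\le\operatorname{tr}(G\Sigma_1G^*)+4ne^{-\lambda t}.$$

At $t=0$, the form $E$ is at most a constant times the squared $L^2$ norm. At all later times it is at least a constant times that norm, because $\Sigma$ stays bounded and $p\le1$. Therefore
$$\log\omega_n(T)\le-n\nu T+\frac12\sup_{\mathcal A}\int_0^T\operatorname{tr}(G\Sigma_1G^*)\,dt+O(1).\tag{7}$$
In this section $O(1)$ may depend on $n$, on the parameters and on $I$, but not on $T$ or on the trajectory. We now estimate the trace in two ways.

### C. The bound from global inhibition

Let
$$m(t)=\lambda\int_0^te^{-\lambda(t-s)}\big(1-1/B(s)\big)\,ds .$$
Since $\operatorname{tr}(JwJ)=\|J\|_2^2\,W$, Eq. (3) gives
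$$\operatorname{tr}(G\Sigma_1G^*)\le\frac{4\|J\|_2^2}{\kappa\lambda}\,\frac mB .$$
From $\dot m=\lambda(1-1/B-m)$ we get $m/B=m(1-m)-m\dot m/\lambda$. As $m(0)=0$, it follows that $\int_0^T(m/B)\,dt\le T/4$. Also $\|J\|_2^2/(4\kappa)\le\sqrt2/k$. Equation (7) therefore becomes
$$\log\omega_n(T)\le(H_\nu-n\nu)T+O(1),\tag{8}$$
with $H_\nu=\sqrt2/[k(1-\nu)]$.

### D. The bound from network size

Now assume $I\ge0$, so that $U\ge V\ge0$. Separating the two terms of $G$ in Eq. (4) gives $\operatorname{tr}(G\Sigma_1G^*)\le8(A_1+A_2)$, where
$$A_1=\int\frac pB\,\Sigma_1(x,x)\,dx,\qquad A_2=\frac{\kappa^2W}{B^2}\,\langle U,\Sigma_1U\rangle .$$

Divide the ring into $\lceil\ell\rceil$ arcs of length at most one. Let $W_j$ be the integral of $w$ over the $j$th arc, and put
$$M_j=\int_{-\infty}^te^{-(t-s)}W_j\,ds,\qquad M=\sum_jM_j .$$
Then $W_j=\dot M_j+M_j$ and $0\le M_j\le1/\kappa$. Hence, for any fixed $\delta>0$,
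$$\int_0^T\frac{W_j}{\max(\delta,M_j)}\,dt\le T+O(1).\tag{9}$$
The same inequality holds for $W$ and $M$.

*The term $A_1$.* Write $J_1=e^{-1/2}J(0)$. Since $\lambda\ge1$, we have $\Sigma_1(x,x)\le J(0)V(x)$. On the $j$th arc, $V\ge J_1M_j$. Where $V\le J_1\delta$ we use $pV/B\le\delta$. Elsewhere we use $pV/B=wV/U^2\le w/V$. This gives
$$A_1\le\delta\ell+\sqrt e\sum_j\frac{W_j}{\max(\delta,M_j)} .$$

*The term $A_2$.* The Cauchy–Schwarz inequality gives $\langle U,\Sigma_1U\rangle\le M\|J\|_2^2\|U\|^2$. With $J_a=\int J\,dx$, we also have
$$\frac{\kappa^2\|U\|^2}{B^2}\le\min\big(\kappa,\|U\|^{-2}\big),\qquad \|U\|^2\ge\frac1\ell\Big(\int V dx\Big)^2=\frac{J_a^2M^2}{\ell}.$$
Thus $A_2\le M$, and also $A_2\le(\ell\|J\|_2^2/J_a^2)\,W/M$ when $M>0$. Using $\|J\|_2^2\le J(0)J_a$ and $J_a\ge J_1\min(\ell,2)$, we find
$$A_2\le\delta+\sqrt e\,\lceil\ell\rceil\frac{W}{\max(\delta,M)} .$$

Insert these bounds into Eq. (7), apply Eq. (9), and take $\delta$ small. Since $8\sqrt e<14$, Eq. (8) also holds with $H_\nu=14\lceil\ell\rceil$.

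*Proof of Theorem 1.* Equation (8) gives $\Lambda\le H_\nu$. By the covering argument in Appendix A, it also gives $h\le H_\nu$ and $\dim\mathcal A\le H_\nu/\nu$. Let $\nu\to0$ for $h$ and $\Lambda$, and take $\nu=\min(\epsilon,1/2)$ for the dimension. ∎

The constant $\sqrt2$ is nearly optimal for $\Lambda$. Without input, a nonzero uniform steady state exists whenever $4(\beta+\kappa\ell)\le J_a^2$ [4]. As $\beta\to0$ on a long ring, its mode of wave number $q\ne0$ has an eigenvalue tending to $2e^{-q^2/2}-1$. Let $k\to0$ with $\ell\sim1/(4\kappa)$. The sum of the positive eigenvalues is then asymptotic to
$$\frac{\ell}{2\pi}\int\big(2e^{-q^2/2}-1\big)_+dq\approx\frac{1.165}{k}.$$

## III. RESPONSES TO AN ARRAY OF STATIC INPUTS

An unstable steady state carries no entropy, so the last example says nothing about $h$. We now show that the order of Theorem 1 is attained by the entropy as well.

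**Theorem 2.** *There are constants $\epsilon_0,\beta_0,c_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $\beta=\beta_0\epsilon$, and let $N$ be a positive integer with*
$$N\le\min\{\epsilon^3/k,\ \epsilon\ell/2\}.\tag{10}$$
*Then there is a continuous static input $I\ge0$ for which $h\ge c_0\epsilon N$ and $\dim\mathcal A\ge c_0\epsilon N$.*

Fix such $\epsilon$ and $\beta$. Whenever $\min(1/k,L/a)$ is large enough, the two theorems give
$$\sup_{I\ge0}h\ \asymp\ \sup_{I\ge0}\dim\mathcal A\ \asymp\ \min(1/k,\,L/a),\tag{11}$$
with implied constants that depend only on $\epsilon$.

### A. The input and the amplitude equations

The construction depends on four constants $c,d>0$ and $\mu_1,\mu_2$, which are chosen in Sec. III B. Let
$$\phi(x)=2^{-1/2}e^{-x^2/4},\qquad \gamma_n=\int_{\mathbb R}\phi^n dx,\qquad \beta_0=c\,\gamma_3/\gamma_5 .$$

Place $N$ equally spaced pairs of sites on the ring. The distance $D$ between the two partners of a pair is set by
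$$e^{-D^2/6}=d\epsilon .$$
We regard functions on the ring as periodic functions on the line, and extend the sites $x_j$ periodically. By Eq. (10), sites that are not partners are at least $1/\epsilon$ apart when $\epsilon$ is small.

Put $\phi_j(x)=\phi(x-x_j)$. Let $\mu_j$ be $\mu_1$ at the left site of each pair and $\mu_2$ at the right site. Define
$$U^*=\sum_j\big[1+\epsilon(\mu_j+c-d)\big]\phi_j,\qquad p^*=\frac1{1+\beta r^*},\qquad I=U^*-J(p^*r^*),\tag{12}$$
where $r^*$ is the firing rate belonging to $U^*$. Then $(U^*,p^*)$ is a steady state. For small $\epsilon$ the input is close to $\frac12\sum_j\phi_j$. In the notation of Ref. [4], it is nearly a sum of Gaussian stimuli with $A=2^{-3/2}$ and $a_A=\sqrt2\,a$.

We monitor the height and the depression of the $j$th bump through
$$X_j=\frac1{\gamma_3\epsilon}\int_{\mathbb R}\phi_j^2\,(U-U^*)\,dx,\qquad Y_j=-\frac1{2\gamma_3\epsilon^2}\int_{\mathbb R}\phi_j^3\,(p-p^*)\,dx .\tag{13}$$
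Let $Z_i\in\mathbb R^4$ collect these variables for the $i$th pair, and put $|Z|=\max_i|Z_i|$. A prime denotes the derivative in the slow time $\tau=\epsilon t$. Each pair approximately obeys the system $Z_i'=F(Z_i)$ given by
$$\begin{aligned}X_1'&=\mu_1X_1+\tfrac12X_1^2-Y_1+dX_2,&\quad Y_1'&=cX_1-Y_1,\\ X_2'&=\mu_2X_2+\tfrac12X_2^2-Y_2+dX_1,&\quad Y_2'&=cX_2-Y_2.\end{aligned}\tag{14}$$

**Lemma 2.** *Fix $c,d,\mu_1,\mu_2$ and $K,\delta>0$. The following holds for all sufficiently small $\epsilon$, uniformly in $N,k,\ell$ satisfying Eq. (10).*

*(i) The input (12) is nonnegative.*

*(ii) Each $Z$ with $|Z|\le K$ is realized by an initial state with $0<p\le1$ that depends continuously on $Z$.*

*(iii) The solution starting from this state satisfies $0\le U\le1$ and $|Z_i'-F(Z_i)|\le\delta$ for all $i$, as long as $|Z|\le2K$.*

The proof is in Appendix B.

### B. A chaotic pair

**Lemma 3.** *For some $c,d>0$ and $\mu_1,\mu_2$, Eq. (14) has a hyperbolic periodic orbit with a transverse homoclinic orbit.*

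*Proof.* Eliminating $Y_1$ gives
$$X_1''+(1-\mu_1-X_1)X_1'+(c-\mu_1)X_1-\tfrac12X_1^2=d\,(X_2'+X_2),\tag{15}$$
and the equation for $X_2$ is symmetric.

First let $d=0$. For either bump, the variable $\xi=X-1+\mu$ obeys
$$\xi''=b_1+b_2\xi+\tfrac12\xi^2+\xi\xi',\qquad b_2=1-c,\quad b_1=-(1-\mu)\Big(c-1+\frac{1-\mu}2\Big).$$
Up to scaling, this is the Bogdanov–Takens normal form. Fix $c=c_*$ slightly above one. The bifurcation diagram of the normal form [14, Sec. 8.4] provides a value $\mu_h<1$ with two properties:

- At $\mu=\mu_h$ there is a homoclinic loop $X_h(\tau)$ to a hyperbolic saddle.
- For $\mu_h<\mu<1$ there is a unique cycle $X_c(\tau)$, which is hyperbolic and repelling. Its period varies continuously and diverges as $\mu\downarrow\mu_h$.

Now take $c=c_*+d\sigma$, $\mu_1=\mu_h+d\sigma$ and $\mu_2\in(\mu_h,1)$, with $\sigma$ to be chosen. The unperturbed equation for $X_1$ then acquires the right-hand side $d(\sigma X_1'+X_2'+X_2)$.

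At $d=0$, the product of the saddle and the cycle is a hyperbolic periodic orbit. Its stable manifold has dimension two and its unstable manifold has dimension three. Both contain the product of the loop and the cycle, and compact pieces of both depend smoothly on $d$.

In a section across the loop, the unstable manifold is a surface. The stable manifold is a curve, parametrized by the phase $\vartheta$ of the cycle. To first order in $d$, the displacement of the first bump involves only the unperturbed motion of the second. The signed distance from the curve to the surface is therefore given by the planar Melnikov formula [15]. Up to a nonzero factor, it equals $d\,\mathcal M(\vartheta)+O(d^2)$ in $C^1$, where
$$\mathcal M(\vartheta)=\sigma\int\psi X_h'\,d\tau+\int\psi(\tau)\,(X_c'+X_c)(\tau+\vartheta)\,d\tau,$$
$$\psi(\tau)=X_h'(\tau)\exp\int_0^\tau(1-\mu_h-X_h)\,ds .$$

The function $\psi$ is nonzero and decays exponentially at both ends. Its Fourier transform is thus analytic and has at most countably many real zeros. The frequencies of the cycles fill an interval, so we can choose $\mu_2$ such that no nonzero multiple of the frequency is one of these zeros. Since $X_c'+X_c$ is not constant, neither is $\mathcal M$.

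Choose $\vartheta$ with $\mathcal M'(\vartheta)\ne0$. Because $\int\psi X_h'\,d\tau>0$, we can then choose $\sigma$ with $\mathcal M(\vartheta)=0$. This simple zero gives a transverse intersection for small $d>0$. ∎

We fix these constants. By the Smale–Birkhoff theorem [15,16], some return map $\Pi$ of Eq. (14), on a flat cross-section, has a compact hyperbolic set conjugate to the full shift on two symbols. Near this horseshoe the return times lie in an interval $(\tau_-,\tau_+)$ with $\tau_->0$. Choose $K$ so that the orbits through the horseshoe stay in the ball of radius $K/2$.

### C. Many pairs at once

The pairs interact, and they do not cross the section at the same times. We must show that each can still follow its own sequence of symbols, with a tolerance $\delta$ that does not depend on $N$. We use three facts about a single pair.

**(a) Prescribed jumps.** There is $\delta_1>0$, which may be taken arbitrarily small, with the following property. For each orbit $(z_n)_{n\in\mathbb Z}$ in the horseshoe and each sequence with $|e_n|\le\delta_1$, the recursion
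$$y_{n+1}=\Pi(y_n)+e_n$$
has a solution with $|y_n-z_n|=O(\delta_1)$ that depends continuously on $e$. Indeed, by hyperbolicity the operator $(u_n)\mapsto(u_{n+1}-D\Pi(z_n)u_n)$ has a uniformly bounded inverse on bounded sequences [16]. The contraction principle then applies.

**(b) Forced passages.** Let $g$ be continuous with $|g|\le\delta$. Start a solution of $z'=F(z)+g(\tau)$, at any time, from a point $y$ of the section near the horseshoe. By Gronwall's inequality and transversality, it crosses the section exactly once near the unforced return time. The crossing point is $\Pi(y)+O(\delta)$, and both the point and the time depend continuously on the data. We choose $\delta$ so that this error is at most $\delta_1$ and $|z|<K$ during the passage.

**(c) Separation.** For small $\delta$ there is $\rho>0$ with the following property. Suppose two chains of such passages, possibly with different forcings, start at $\tau=0$ and differ in one of their first $m$ symbols. Then they are at least $\rho$ apart at some time $\tau\le(m+1)\tau_+$.

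To prove (c), suppose that the chains stay $\rho$-close and that their $n$th crossing times differ by at most $C\rho$. Their crossing points are then $O(\rho)$ apart, so they carry the same symbol. The next crossing times differ by $O(\rho+\delta)$. Transversality and $\rho$-closeness improve this to $C\rho$, where $C$ depends only on the speed across the section. By induction the first $m$ symbols agree.

*Proof of Theorem 2.* Apply Lemma 2 with these $K$ and $\delta$. Assign an arbitrary horseshoe orbit to each of the $N$ pairs, and fix an integer $n_*$. Consider the compact convex set of arrays
$$e=(e^i_n),\qquad 1\le i\le N,\quad 0\le n<n_*,\quad |e^i_n|\le\delta_1,$$
extended by zero to the other $n$. We define a map of this set into itself.

Given $e$, fact (a) provides points $y^i_n$. Start the neural field from the state with $Z_i=y^i_0$, and record the forcing that each pair experiences:
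$$g_i(\tau)=\chi\Big(\max_{0\le s\le\tau}|Z(s)|\Big)\,\big[Z_i'-F(Z_i)\big].$$
Here $\chi$ is continuous with values in $[0,1]$. It equals one on $[0,K]$ and zero on $[2K,\infty)$. By Lemma 2, $|g_i|\le\delta$ at all times.

For each $i$, put $\tau^i_0=0$. Successively for $n=0,\dots,n_*-1$, run a passage with forcing $g_i$, starting from $y^i_n$ at time $\tau^i_n$. Call its final time $\tau^i_{n+1}$, and write its final point as $\Pi(y^i_n)+\tilde e^{\,i}_n$. By (b), the map $e\mapsto\tilde e$ is continuous and sends our set into itself. Brouwer's theorem gives a fixed point.

At the fixed point the passages join up. They form solutions $z_i$ of $z_i'=F(z_i)+g_i$ on $[0,n_*\tau_-]$, with $|z_i|<K$. As long as $|Z|\le K$, the actual amplitudes $Z_i$ solve the same equations from the same initial values. Hence $Z_i=z_i$ on the whole interval, and every pair of bumps follows its prescribed symbols.

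Let $n_*\to\infty$ and pass to a convergent subsequence of initial states. By (c), for each $m$ we obtain $2^{Nm}$ solutions of Eq. (1) with $|Z|\le K$ for all positive times. Their amplitudes are pairwise $\rho$-separated by the time $t=(m+1)\tau_+/\epsilon$.

The closure of all their forward orbits is compact (Appendix A) and has entropy at least $\epsilon N\log2/\tau_+$. The intersection of its forward images has the same entropy [17, Cor. 8.6.1], and it lies in $\mathcal A$. This proves the bound on $h$.

This intersection also lies in the convex set $0\le U,p\le1$. There, by Eqs. (4) and (5), the vector field has an $L^2$ Lipschitz constant $C$ independent of $N,k,\ell$ and $\epsilon\le\epsilon_0$. The entropy of a map is at most the box dimension times the logarithm of its Lipschitz constant [18, Thm. 3.2.9]. Hence $\dim\mathcal A\ge\epsilon N\log2/(C\tau_+)$. ∎

## IV. DISCUSSION

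The chaos found in Ref. [4] can be made arbitrarily rich, but only by weakening the global inhibition. At fixed $k$, no change of network size, static input, depression strength or recovery time raises the entropy above $\sqrt2/(k\tau_s)$. For nonnegative inputs the ring must also grow relative to the coupling range. In the regime of Theorem 2, Eq. (11) shows that these are the only two obstructions, up to a constant factor.

The construction has three limitations. First, it is built from horseshoes, so typical initial states need not display its entropy. Second, we have not computed $\epsilon_0$, so we do not claim the lower bound at the value $\tau_d=50\tau_s$ used in Ref. [4]. Third, it uses many stimuli. Theorem 1 has none of these restrictions. It remains open whether attracting chaos, or chaos driven by a single Gaussian stimulus, can reach the same order.

## APPENDIX A: COMPACTNESS, ENTROPY AND DIMENSION

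*Compactness.* The interval $0\le p\le1$ is invariant. On a solution bounded for all time,
$$p(x,t)=\epsilon\int_{-\infty}^t\exp\Big[-\epsilon\int_s^t(1+\beta r)\,ds'\Big]ds\in(0,1].$$
Since $W\le1/\kappa$, the function $Jw$ is uniformly bounded and uniformly Lipschitz in $x$. Variation of constants then gives uniform bounds and a uniform modulus of continuity in $x$, first for $U$ and then for $p$. It also gives $p\ge1/(1+\beta\sup r)$ on $\mathcal A$.

By the Arzelà–Ascoli theorem, $\mathcal A$ is compact in the supremum norm. Likewise, the forward orbit of any compact set of states with $0\le p\le1$ is precompact, and so it approaches $\mathcal A$.

*Differentiability.* By compactness, the $L^2$ and supremum topologies agree on $\mathcal A$. For two states of $\mathcal A$ that differ by $\Delta$, the error in linearizing $w$ has $L^2$ norm $O(\|\Delta\|_\infty\|\Delta\|)=o(\|\Delta\|)$. By Gronwall's inequality, the time-$T$ map $S$ agrees with its linearization up to $o(\|\Delta\|)$, uniformly on $\mathcal A$.

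*Covering.* This is the standard argument of Ref. [9]. Assume Eq. (8). Fix $0<\nu'<\nu$ and an integer $n_0>H_\nu/(\nu-\nu')$, and put $\varrho=e^{-\nu'T}$. For large $T$ we have $\omega_{n_0}(T)<\varrho^{n_0}$ and $6\varrho<1$.

By the spectral theorem, the spectrum of $(DS^*DS)^{1/2}$ above $\varrho$ then consists of fewer than $n_0$ eigenvalues $\alpha_i$. The image of the unit ball under $DS$ lies within $\varrho$ of an ellipsoid with these semiaxes. It can therefore be covered by
$$C\prod_i(\alpha_i/\varrho)\le C'e^{H_\nu T}$$
balls of radius $2\varrho$, with $C'$ independent of $T$.

It follows that, for all small $\delta$, the image under $S$ of a subset of $\mathcal A$ of diameter at most $\delta$ splits into at most $C'e^{H_\nu T}$ sets of diameter at most $6\varrho\delta$. Iterate this $m$ times. We obtain a partition of $\mathcal A$ into $O\big((C'e^{H_\nu T})^m\big)$ sets, whose $j$th images have diameter at most $(6\varrho)^j\delta$ for $j\le m$. Since $S\mathcal A=\mathcal A$,
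$$h\le H_\nu+\frac{\log C'}T,\qquad \dim\mathcal A\le\frac{H_\nu T+\log C'}{\nu'T-\log6}.$$
Letting $T\to\infty$ and then $\nu'\to\nu$ gives $h\le H_\nu$ and $\dim\mathcal A\le H_\nu/\nu$.

## APPENDIX B: DERIVATION OF THE AMPLITUDE EQUATIONS

We prove Lemma 2. Error terms are measured in the supremum norm as $\epsilon\to0$, uniformly in $N,k,\ell$. Brackets denote integrals over the line.

Since $\ell\ge2/\epsilon$, replacing the truncated kernel by the full Gaussian changes $J$ by an operator of norm $O(\epsilon^3)$. It can only increase $Jf$ when $f\ge0$. For the full Gaussian,
$$\phi_i\phi_j=e^{-(x_i-x_j)^2/8}\,\phi^2\Big(x-\frac{x_i+x_j}2\Big),\qquad J(\phi_i\phi_j)=\tfrac12e^{-(x_i-x_j)^2/16}\sqrt{\phi_i\phi_j}.\tag{B1}$$
In particular, $J\phi_j^2=\phi_j/2$. For partners $j$ and $j'$, the first prefactor is $O(\epsilon^{3/4})$, and
$$\langle\phi_j^2,\phi_{j'}\rangle=\gamma_3e^{-D^2/6}=\gamma_3d\epsilon .\tag{B2}$$
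The overlaps of one site with all its nonpartners sum to less than any power of $\epsilon$.

**The input.** By Eq. (B1) and $2\sqrt{\phi_i\phi_j}\le\phi_i+\phi_j$,
$$J(p^*r^*)\le J(U^{*2})\le\big(\tfrac12+o(1)\big)U^* .$$
This proves (i).

**The fast modes.** Define
$$\mathcal K_jv=2J(\phi_jv),\qquad \mathcal P_jv=\phi_j\langle\phi_j^2,v\rangle/\gamma_3,$$
and let $\mathcal K=\sum_j\mathcal K_j$, $\mathcal P=\sum_j\mathcal P_j$ and $\mathcal Q=\mathcal K-\mathcal P$.

Take $x_j=0$ and write $v=\phi\xi$. Then $\mathcal K_j$ sends $\xi$ to the mean of $\xi(x/2+\mathcal N/\sqrt2)$, where $\mathcal N$ is a standard normal variable. This Ornstein–Uhlenbeck operator is self-adjoint on $L^2(\phi^3dx)$, with Hermite eigenfunctions and simple eigenvalues $2^{-n}$, $n\ge0$. These are the distortion modes of Ref. [1], and $\mathcal P_j$ projects onto the mode $n=0$.

The kernel of $\mathcal K_j-\mathcal P_j$ is bounded by $Ce^{-\alpha(x-x_j)^2-\alpha(y-x_j)^2}$ for some $\alpha>0$. This operator is therefore compact on bounded continuous functions, and its spectral radius there is $1/2$. The kernel of its $m$th power obeys the same bound with an extra factor $C(2/3)^m$.

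For fixed $m$, the terms of $\mathcal Q^m$ that involve different sites have total norm $o(1)$, because all distances between sites diverge. Thus $\|\mathcal Q^m\|\le C(2/3)^m+o(1)$. This is at most $(3/4)^m$ for one large $m$ and all small $\epsilon$. Summing the exponential series gives
$$\|e^{t(\mathcal Q-1)}\|\le Ce^{-t/4}.\tag{B3}$$

**Initial states.** In the rest of this appendix, put $v=U-U^*$, $\eta=p-p^*$ and
$$\bar v=\mathcal Pv=\epsilon\sum_jX_j\phi_j,\qquad R=v-\bar v .$$
Take $v(0)=\epsilon\sum_j\tilde X_j\phi_j$ and $\eta(0)=\epsilon^2\sum_j\tilde Y_j\phi_j^2$. The linear map from these coefficients to the amplitudes (13) is diagonally dominant, so its inverse is uniformly bounded. Moreover $\tilde X_j=X_j+O(\epsilon)$ by Eq. (B2), so $R(0)=O(\epsilon^2)$.

Clearly $U(0)\ge0$. Also $0<p(0)\le1$, since $1-p^*\ge\beta U^{*2}/2$ while $|\eta(0)|\le C\epsilon^2U^{*2}$. This proves (ii). Because $I\ge0$, the solution keeps $U\ge0$.

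**A priori estimates.** Work on an initial time interval on which $|Z|\le2K$ and $|R|\le\epsilon$. There $v=O(\epsilon)$, so $U\le1$ and $U^2\le U^*+U/2$. Integrating Eq. (1) over the ring and using $I\le U^*$ gives
$$\frac d{dt}\int U\,dx\le-\frac12\int U\,dx+2\int U^*dx .$$
Hence $\int U^2dx=O(N)$, and Eq. (10) yields $B=1+O(\epsilon^3)$. The same holds at the steady state. Therefore
$$r-r^*=2U^*v+v^2+O(\epsilon^3).$$

The exact equation $\partial_t\eta=-\epsilon(1+\beta r)\eta-\epsilon\beta p^*(r-r^*)$ now shows that $\eta=O(\epsilon^2)$. With $w^*=p^*r^*$, it follows that
$$\partial_t\eta=-\epsilon\eta-2\epsilon\beta U^*v+O(\epsilon^4),\tag{B4}$$
$$w-w^*=2(U^*-\beta U^{*3})v+v^2+U^{*2}\eta+O(\epsilon^3).\tag{B5}$$
In particular $\partial_tv=(\mathcal K-1)v+O(\epsilon^2)$, which we rewrite as
$$\partial_tR=(\mathcal Q-1)R+\mathcal Q\bar v-\partial_t\bar v+O(\epsilon^2).$$

Now use the two identities
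$$(\mathcal K_j-\mathcal P_j)\phi_j=0,\qquad \langle\phi_j^2,(\mathcal K-1)v\rangle=\sum_{i\ne j}\langle\phi_i\phi_j,v\rangle .$$
Together with Eq. (B1), they show that $\mathcal Q\bar v$ and $\partial_t\bar v$ are $O(\epsilon^{7/4})$. By Eq. (B3), $R=O(\epsilon^{7/4})$. The condition $|R|\le\epsilon$ therefore cannot fail while $|Z|\le2K$.

**Projection.** Equations (13) and (B5) give
$$\gamma_3\epsilon\,\dot X_j=\langle\phi_j(U^*-\phi_j),v\rangle-\beta\langle\phi_jU^{*3},v\rangle+\tfrac12\langle\phi_j,v^2\rangle+\tfrac12\langle\phi_jU^{*2},\eta\rangle+O(\epsilon^3).$$
Insert $v=\bar v+O(\epsilon^{7/4})$ and use Eq. (B2). The remainder contributes $O(\epsilon^{3/4+7/4})=o(\epsilon^2)$. After division by $\gamma_3\epsilon^2$, the four terms are, up to $o(1)$,
$$(\mu_j+c-d)X_j+d(X_j+X_{j'}),\qquad -cX_j,\qquad \tfrac12X_j^2,\qquad -Y_j .$$
Their sum is the right-hand side of the equation for $X_j'$ in Eq. (14). Similarly, testing Eq. (B4) against $\phi_j^3$ gives $Y_j'=cX_j-Y_j+o(1)$. This proves (iii). ∎
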